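\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Normalized Gradient Accelerates by Itself:\\ Inertial Gradient-like Flows without Vanishing Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated rates for inertial flows with a normalized gradient correction are known only under damping of order $1/t$, and they are no better than the rates without the correction. We show that the correction is itself a mechanism of acceleration. With a constant coefficient $\gamma$, the flow is the autonomous equation behind the FIRE algorithm of molecular simulation. For every $\gamma>0$ and every convex $C^4$ function with bounded level sets, we prove that its trajectory converges, and that the function gap and the gradient norm are both $o(1/t^2)$. The same equation adapts to the growth of the objective: the rate is $O(t^{-2q/(q-2)})$ under growth of order $q>2$, and $O(e^{-c\min\{\gamma,\sqrt\mu\}t})$ under quadratic growth. In particular, a large $\gamma$ does not overdamp it. The exponential rate extends to the multiobjective flow at regular Pareto points. For damping $\alpha/t$ we obtain an $O(1/t^2)$ bound whose constant does not grow with $\alpha$. The proofs rest on a new upper envelope of the gradient norm, which is monotone on quadratics.
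\end{abstract}

\section{Introduction}

We work in the Euclidean space $\R^n$ and consider the problem
\begin{equation}\label{eq:MOP}
\min_{x\in\R^n}F(x):=(f_1(x),\dots,f_m(x))^\top \tag{MOP}
\end{equation}
with smooth convex objectives. When $m=1$ we write $f=f_1$ and $f^*=\min f$. Our subject is the effect of a normalized gradient term on inertial flows for \eqref{eq:MOP}. No gain in rate from this term had been established even for $m=1$, and most of our analysis concerns that case.

\subsection{Accelerated gradient flows}

The heavy ball flow $\ddot x+\gamma\dot x+\nabla f(x)=0$ converges for convex $f$ \cite{Alvarez}, but a constant friction is too strong in flat directions. On $f(x)=\mu x^2/2$ with $\gamma>2\sqrt\mu$, the decay exponent is of order $\mu/\gamma$ rather than $\sqrt\mu$. On $f(x)=|x|^q$ with $q>2$, the slow solutions have values of order $t^{-q/(q-2)}$ \cite{Haraux}.

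Nesterov's flow replaces $\gamma$ by $\alpha/t$. Its rate is $O(1/t^2)$ for $\alpha\ge3$ \cite{SBC,ACPR} and $o(1/t^2)$ for $\alpha>3$ \cite{May}. Sonntag and Peitz \cite{SP} extended this flow to \eqref{eq:MOP}. To obtain the rate $t^{-2q/(q-2)}$ on $|x|^q$, the parameter $\alpha$ must be large in terms of $q$, and on quadratics the decay is only polynomial \cite{ADR}.

Attouch, Bo\c t and Csetnek \cite{ABC} studied closed-loop damping as an autonomous substitute for $\alpha/t$. Maier, Castera and Ochs \cite{MCO} came arbitrarily close to the rate $1/t^2$ with a feedback that uses $f^*$. For discrete algorithms, adaptation to unknown growth is available through restarts or parameter-free schemes \cite{RdA,JTZ}.

\subsection{Search direction correction}

Let $C(x)$ be the convex hull of the gradients $\nabla f_i(x)$, and let $u(x)=\proj_{C(x)}(0)$. We study the system
\begin{equation}\label{eq:SF}
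\big(\beta(t)+\gamma(t)\big)\dot x+\proj_{C(x)+r+\ddot x}(0)=0,
\qquad r=\gamma(t)\frac{\|\dot x\|}{\|u(x)\|}\,u(x). \tag{NG}
\end{equation}
For $m=1$ it reads
\[
\ddot x+\beta(t)\dot x+\gamma(t)\Big(\dot x+\frac{\|\dot x\|}{\|\nabla f(x)\|}\nabla f(x)\Big)+\nabla f(x)=0 .
\]
Two choices of coefficients will concern us:
\begin{align}
\beta(t)&=0, & \gamma(t)&=\gamma>0, \tag{FIRE}\label{eq:FIRE}\\
\beta(t)&=3/t, & \gamma(t)&=(\alpha-3)/t. \tag{AVNG}\label{eq:AVNG}
\end{align}
The scalar equation with $\beta=0$ was proposed by Bitzek et al.\ \cite{FIRE} as the basis of the Fast Inertial Relaxation Engine, a standard tool for relaxing atomic structures. Their algorithm adds restarts and step adaptation, neither of which is used here. Wang, Jia and Wen \cite{WJW} introduced \eqref{eq:AVNG} and proved a bound of order $\alpha/t^2$. Yin \cite{Yin} carried \eqref{eq:AVNG} over to several objectives. The rate obtained there is $O(\ln^2t/t^2)$, and it improves to $O(1/t^2)$ if the coefficient of $r$ decays faster than $1/t$.

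\subsection{Motivation}

In these analyses the acceleration comes from the vanishing damping, and the normalized gradient is a term to be tolerated. The experiments suggest that it does more. In \cite[Section 6.1]{Yin}, a large $\alpha$ slows the uncorrected flow down, while the corrected flow follows almost the same path and stays fast. That paper also points to other choices of the two coefficients as a subject for research. We therefore ask:
\begin{quote}
\emph{Does the normalized gradient produce acceleration on its own, when the damping does not vanish?}
\end{quote}
The answer is yes. To our knowledge, no accelerated rate was previously known for \eqref{eq:FIRE}.

\subsection{Contributions}

\begin{itemize}
\item For $m=1$ we introduce the quantity
\[
N=\sqrt{\ip{\nabla^2f(x)\dot x}{\dot x}+\big(\|\nabla f(x)\|+\gamma\|\dot x\|\big)^2}-\gamma\|\dot x\|\ \ge\ \|\nabla f(x)\| .
\]
It is nonincreasing on convex quadratics, and it leads to a Lyapunov function for general smooth convex objectives (Lemmas \ref{lem:N} and \ref{lem:Lyap}).

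\item We show that \eqref{eq:FIRE} lowers the energy level $e$ by a fixed fraction in time $O(\ell/\sqrt e+1/\gamma)$, where $\ell$ bounds the length of the steepest descent curves below that level (Theorem \ref{thm:time}). This gives the first three rows of Table \ref{tab:rates} for every $\gamma>0$. The equation contains no clock, no restart, and no information on $f^*$, $q$ or $\mu$.

\item For \eqref{eq:AVNG} we remove the factor $\alpha$ from the bound of \cite{WJW}. This holds for all times on quadratics, and on a time interval proportional to $\alpha$ in general (Theorem \ref{thm:AVNG}). Without the correction the factor is unavoidable.

\item For strongly convex multiobjective problems we prove convergence of \eqref{eq:FIRE} to a Pareto point, with an accelerated exponential rate if that point is regular (Theorem \ref{thm:MOP}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{Rates for \eqref{eq:NG}. The constant $c>0$ is universal.}\label{tab:rates}
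\smallskip
\begin{tabular}{llll}
\toprule
 & Coefficients & Objectives & Rate\\
\midrule
Theorem \ref{thm:rates} & \eqref{eq:FIRE} & $m=1$, convex & $o(1/t^2)$\\
Theorem \ref{thm:rates} & \eqref{eq:FIRE} & $m=1$, growth of order $q>2$ & $O(t^{-2q/(q-2)})$\\
Theorem \ref{thm:rates} & \eqref{eq:FIRE} & $m=1$, quadratic growth & $O(e^{-c\min\{\gamma,\sqrt\mu\}t})$\\
Theorem \ref{thm:AVNG} & \eqref{eq:AVNG} & $m=1$, convex quadratic & $O(1/t^2)$ uniformly in $\alpha$\\
Theorem \ref{thm:MOP} & \eqref{eq:FIRE} & strongly convex, regular limit & $O(e^{-\min\{\gamma,\sqrt\mu\}t/24})$\\
\bottomrule
\end{tabular}
\end{table}

All results are in continuous time, and we have not optimized the numerical constants.

\subsection{Organization}

Section \ref{sec:pre} fixes the assumptions, and Section \ref{sec:exist} treats existence. Section \ref{sec:asym} contains the Lyapunov analysis and the rates for one objective. Section \ref{sec:multi} deals with several objectives. Two proofs are deferred to the appendices.

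\section{Preliminary}\label{sec:pre}

\subsection{Notation}

The unit simplex in $\R^m$ is $\Delta^m$, and $f_\theta=\sum_i\theta_if_i$ for $\theta\in\Delta^m$. We put $\ln^+=\max\{\ln,0\}$. Along a trajectory we abbreviate
\[
v=\dot x,\qquad s=\|v\|,\qquad u=u(x),\qquad G=\|u\|,\qquad b=-\ip uv,\qquad w=v+\frac sG\,u .
\]
Note that $\|w\|\le2s$ and $\ip wv=\frac12\|w\|^2$.

\subsection{Pareto optimality and merit function}

A point $x$ is weakly Pareto optimal if no $z$ satisfies $f_i(z)<f_i(x)$ for all $i$. We denote the set of such points by $\mathcal P_w$. For convex objectives $\mathcal P_w=\{x:u(x)=0\}$, and the map $u$ is continuous \cite{AG}. We measure optimality by the merit function of \cite{TFY},
\[
\varphi(x)=\sup_{z\in\R^n}\min_{i}\big(f_i(x)-f_i(z)\big).
\]
It vanishes exactly on $\mathcal P_w$. It satisfies $\varphi(x)\le f_\theta(x)-\inf f_\theta$ for every $\theta\in\Delta^m$, and it equals $f(x)-f^*$ when $m=1$.

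\subsection{Assumptions}

The first two assumptions are in force throughout. The third is used in Section \ref{sec:asym}.

\begin{assum}\label{as:f}
Each $f_i$ is convex, bounded below and of class $C^3$. At least one of them has bounded level sets.
\end{assum}

\begin{assum}\label{as:coef}
The function $\beta\ge0$ is continuous, $\gamma>0$ is $C^1$, and $0\le-\dot\gamma\le\min\{\beta\gamma,\gamma^2/12\}$.
\end{assum}

This covers \eqref{eq:FIRE} for all $\gamma>0$, and \eqref{eq:AVNG} for $\alpha\ge15$.

\begin{assum}\label{as:M}
We have $m=1$, and there is $M\ge0$ such that
\[
|D^3f(x)[h,h,h]|\le M\|h\|^2\ip{\nabla^2f(x)h}{h}^{1/2}
\]
for all $h\in\R^n$ and all $x$ with $f(x)\le f(x(t_0))+\frac12\|\dot x(t_0)\|^2$, where $t_0$ is the initial time.
\end{assum}

\begin{remark}\label{rem:C4}
Quadratics satisfy Assumption \ref{as:M} with $M=0$. Every convex $C^4$ function with bounded level sets satisfies it with some $M$, by Glaeser's argument \cite{Glaeser}. Indeed, for $\|h\|=1$ put $\phi(\rho)=\ip{\nabla^2f(x+\rho h)h}h$. By compactness there is $K>0$, independent of $x$ and $h$, such that $\phi(0)\le K$ and $0\le\phi(\rho)\le\phi(0)+\rho\phi'(0)+K\rho^2$ for $|\rho|\le1$. Minimizing over $\rho$ gives $|\phi'(0)|\le2\sqrt{K\phi(0)}$.
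\end{remark}

\subsection{Length of steepest descent curves}

For $m=1$ and $e>0$, let $\ell(e)$ be the supremum of the lengths of the curves $\dot X=-\nabla f(X)$, $t\ge0$, with $f(X(0))-f^*\le e$. We say that $f$ has \emph{growth of order $q\ge2$} with constant $\mu>0$ if
\begin{equation}\label{eq:growth}
f(x)-f^*\ge\frac\mu q\dist(x,\argmin f)^q
\end{equation}
on some level set $\{f-f^*\le\bar e\}$ with $\bar e>0$.

\begin{lem}\label{lem:length}
\begin{itemize}
\item[\rm(i)] The function $\ell$ is finite and nondecreasing, and $\ell(e)\to0$ as $e\to0$.
\item[\rm(ii)] If $f(x)-f^*\le e$, then $f(x)-f^*\le\ell(e)\|\nabla f(x)\|$.
\item[\rm(iii)] Under \eqref{eq:growth}, $\ell(e)\le q(qe/\mu)^{1/q}$ for $e\le\bar e$.
\end{itemize}
\end{lem}

\begin{proof}
A bounded steepest descent curve of a convex function on $\R^n$ has length at most $C_n$ times its diameter, where $C_n$ depends only on $n$ \cite{MP,DDDL}. The distance to each minimizer is nonincreasing along the curve. Hence
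\begin{equation}\label{eq:MP}
\ell(e)\le2C_n\sup\{\dist(x,\argmin f):f(x)-f^*\le e\},
\end{equation}
and (i) follows by compactness.

Convexity gives $f(x)-f^*\le\|\nabla f(x)\|\dist(x,\argmin f)$. The curve starting at $x$ converges to a minimizer, so this distance is at most $\ell(e)$. This proves (ii). Under \eqref{eq:growth}, the same inequality gives $1/\|\nabla f\|\le(q\delta/\mu)^{1/q}/\delta$ at the level $\delta=f-f^*$. Integrating over $\delta\in(0,e)$ proves (iii).
\end{proof}

\section{Existence of solutions}\label{sec:exist}

By the variational characterization of the projection, \eqref{eq:SF} is equivalent to
\begin{equation}\label{eq:DI}
\dot x=v,\qquad \dot v=-g-\beta v-\gamma w,\qquad g\in C(x),\qquad \ip gv=\max_i\ip{\nabla f_i(x)}v .
\end{equation}
A \emph{solution} is a $C^1$ curve in $\R^n\setminus\mathcal P_w$ whose derivative is locally absolutely continuous and which satisfies \eqref{eq:DI} almost everywhere. As in \cite{Yin}, a solution stops if it reaches $\mathcal P_w$.

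\begin{thm}\label{thm:exist}
For all $x(t_0)\notin\mathcal P_w$ and $v(t_0)\in\R^n$ there is a maximal solution on an interval $[t_0,T)$. For every maximal solution, $x$ and $v$ are bounded and
\begin{equation}\label{eq:energy}
\frac d{dt}\Big(f_i(x)+\frac{s^2}2\Big)\le-\beta s^2-\frac\gamma2\|w\|^2,\qquad i=1,\dots,m .
\end{equation}
Either $T=+\infty$, or $x(t)$ tends to a point of $\mathcal P_w$ as $t\to T$. If $m=1$, the solution is unique and $C^2$, and \eqref{eq:energy} is an equality.
\end{thm}

\begin{proof}
We follow \cite{SP,Yin}. On the open set $\{x\notin\mathcal P_w\}$, the right-hand side of \eqref{eq:DI} is upper semicontinuous with nonempty compact convex values. So local solutions exist \cite[Chapter 2]{AC}, and they extend to maximal ones. For $m=1$ the right-hand side is single-valued and locally Lipschitz in $(x,v)$.

Multiplying \eqref{eq:DI} by $v$ gives \eqref{eq:energy}, and Assumption \ref{as:f} then bounds $x$ and $v$. If $T<\infty$, then $\dot v$ is bounded too, so $(x,v)$ has a limit at $T$. By maximality the limit of $x$ lies in $\mathcal P_w$.
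\end{proof}

All estimates below are for times $t<T$.

\section{Asymptotic analysis for one objective}\label{sec:asym}

In this section Assumption \ref{as:M} holds, so that $u=g=\nabla f(x)$. We put
\[
\delta=f(x)-f^*,\qquad \W=\delta+\frac{s^2}2,\qquad Q=\ip{\nabla^2f(x)v}v\ge0 .
\]
The usual Lyapunov functions for accelerated flows are built on the distance to a minimizer. Ours is built on the gradient instead.

\subsection{The Lyapunov function}

The zeros of $v$ are isolated, because $\dot v=-u\ne0$ at each of them. Away from these zeros let
\[
\eta=\frac b{sG}\in[-1,1],\qquad a=G\eta-\gamma s(1-\eta).
\]
Thus $\eta$ is the cosine of the angle between $v$ and $-u$. Differentiating $s$, $b$ and $Q$, and using $G\dot G=\ip u{\nabla^2f(x)v}$, we obtain
\begin{equation}\label{eq:ident}
\begin{aligned}
\dot s&=a-\beta s,\\
\dot b&=-Q+G^2-\beta b+\gamma(sG-b),\\
\tfrac12\dot Q&=-(\beta+\gamma)Q-(G+\gamma s)\dot G+\tfrac12Z,\qquad |Z|\le Ms^2\sqrt Q,
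\end{aligned}
\end{equation}
where $Z=D^3f(x)[v,v,v]$. The next two lemmas use only \eqref{eq:ident}, $Q\ge0$ and Assumption \ref{as:coef}. We will apply them again in Section \ref{sec:multi}.

Define
\[
N=\sqrt{Q+(G+\gamma s)^2}-\gamma s,\qquad D=N-G\ge0,\qquad P=\sqrt{Q+G^2}.
\]
For $\gamma=0$, the quantity $N^2/2$ is the classical higher-order energy of a linear oscillator. The definition gives
\begin{equation}\label{eq:Q}
Q=D(N+G+2\gamma s),\qquad\text{hence}\qquad 2\gamma sD\le Q\quad\text{and}\quad G\le N\le P .
\end{equation}

\begin{lem}\label{lem:N}
For almost all $t$,
\[
(N+\gamma s)\dot N\le-\gamma J+\tfrac12Z,\qquad\text{where}\quad J:=Q+Da\ge0 .
\]
In particular, $N$ is nonincreasing if $f$ is quadratic.
\end{lem}

\begin{proof}
Differentiate $(N+\gamma s)^2=Q+(G+\gamma s)^2$ and insert the last line of \eqref{eq:ident}. The terms with $\dot G$ cancel, which leaves
\[
(N+\gamma s)\dot N=-(\beta+\gamma)Q-D\,\frac{d}{dt}(\gamma s)+\tfrac12Z .
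\]
By Assumption \ref{as:coef}, $\frac d{dt}(\gamma s)\ge\gamma a-2\beta\gamma s$. Since $2\gamma sD\le Q$, the terms containing $\beta$ have a nonpositive sum. This proves the inequality. Finally, \eqref{eq:Q} gives
\[
J=D\big[N+(1+\eta)(G+\gamma s)\big]\ge0 .\qedhere
\]
\end{proof}

\begin{definition}
Let $S$ be a positive, nonincreasing, locally absolutely continuous function with $s\le S$ on the time interval considered. Put $\chi(b)=b/2$ for $b>0$ and $\chi(b)=b/6$ for $b\le0$. The Lyapunov function is
\[
\E=\frac{N^2}{2\gamma}+\Big(S+\frac s3\Big)N-\chi(b).
\]
\end{definition}

Since $|b|\le sN$, we have
\begin{equation}\label{eq:equiv}
\frac{N^2}{2\gamma}+\frac56SN\le\E\le\frac{N^2}{2\gamma}+\frac32SN .
\end{equation}

\begin{lem}\label{lem:Lyap}
At almost every time at which $P\ge4\beta S+16MS^2/\gamma$, we have
\[
\dot\E\le-\frac{P^2}{12}\le-\frac{N^2}{12}.
\]
\end{lem}

\begin{proof}
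Let $\rho=(N+\gamma S+\gamma s/3)/(N+\gamma s)$. Then $\rho\ge1$ and $\rho s\le\frac43S$. Let $k=\frac12$ if $b>0$, and $k=\frac16$ otherwise. Then $\frac d{dt}\chi(b)=k\dot b$ almost everywhere. Using $\dot S\le0$, we get
\[
\dot\E\le\frac\rho\gamma(N+\gamma s)\dot N-\frac{\dot\gamma}{2\gamma^2}N^2+\frac13N\dot s-k\dot b .
\]
We insert Lemma \ref{lem:N} and \eqref{eq:ident}, and we use $J\ge0$ and $b\le sG$. The result is
\begin{equation}\label{eq:Edot}
\dot\E\le\Xi+\frac{N^2}{24}+\frac{\beta SN}6+\frac{2MS^2}{3\gamma}\sqrt Q,
\qquad \Xi:=-J+\frac13Na+k(Q-G^2).
\end{equation}
We claim that $\Xi\le-P^2/6$.

If $b>0$, then $-\gamma s\le a\le G$. By \eqref{eq:Q},
\[
-J+\tfrac13Na=-Q-\tfrac23Da+\tfrac13Ga\le-\tfrac23Q+\tfrac13G^2 .
\]
Adding $\frac12(Q-G^2)$ proves the claim in this case.

If $b\le0$, then $a\le0$. Since $J\ge0$,
\[
-J+\tfrac13Na\le\tfrac13(-J+Na)=\tfrac13(-Q+Ga)\le-\tfrac13Q .
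\]
Adding $\frac16(Q-G^2)$ proves the claim again.

Both $N$ and $\sqrt Q$ are at most $P$. So \eqref{eq:Edot} gives $\dot\E\le-\frac18P^2+\frac1{24}(4\beta S+16MS^2/\gamma)P$, and the lemma follows.
\end{proof}

\subsection{Constant coefficient}

We now take the coefficients \eqref{eq:FIRE}. The first lemma says that a bound on the speed forces the gradient to become small.

\begin{lem}\label{lem:smooth}
Let $S>0$ be a constant with $s\le S$ on $[t_1,T)$. Let $\tau\ge1/\gamma$ satisfy $16MS\tau\le\gamma$. Then
\[
N(t)\le\frac{3S}\tau\qquad\text{for all}\quad t\ge t_1+24\tau+\frac{48}\gamma\ln^+\frac{N(t_1)}{\gamma S}.
\]
\end{lem}

\begin{proof}
By \eqref{eq:equiv}, $\E\le2\max\{N^2/\gamma,SN\}$. Suppose that $\E\ge2S^2/\tau$ at some time. Since $\tau\ge1/\gamma$, we then have $N\ge S/\tau\ge16MS^2/\gamma$. Lemma \ref{lem:Lyap} therefore gives, at almost all such times,
\[
\dot\E\le-\min\Big\{\frac{\gamma\E}{24},\frac{\E^2}{48S^2}\Big\}.
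\]
The first entry is the minimum when $\E\ge2\gamma S^2$. Hence $\E$ falls to $2\gamma S^2$ within time $\frac{48}\gamma\ln^+(N(t_1)/\gamma S)$. Next, $1/\E$ grows at rate at least $1/(48S^2)$, so $\E$ falls to $2S^2/\tau$ within a further time $24\tau$. It cannot rise above that level again, and \eqref{eq:equiv} gives $N\le\frac{12}5S/\tau$.
\end{proof}

When the gradient is small, most of the energy is kinetic. The flow loses no energy while it moves in the steepest descent direction. The second lemma limits the duration of such motion by comparing it with a steepest descent curve.

\begin{lem}\label{lem:kinetic}
Let $I=[t_1,t_2]$ and $2\W(t_1)\le S^2$. Put $d=\int_I\|w\|\,dt$. Then $\gamma d^2\le2|I|\,(\W(t_1)-\W(t_2))$ and
\[
\int_Is^2\,dt\le S\,\ell(S^2/2)+Sd+d\int_IG\,dt+\gamma d^2 .
\]
\end{lem}

\begin{proof}
The first inequality follows from \eqref{eq:energy} and the Cauchy--Schwarz inequality.

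Let $\lambda(t)=s(t)/G(t)$, and let $X$ solve $\dot X=-\lambda(t)\nabla f(X)$ with $X(t_1)=x(t_1)$. This is a reparametrized steepest descent curve, so its length is at most $\ell(S^2/2)$. Since $\dot x=-\lambda\nabla f(x)+w$ and $\nabla f$ is monotone, we have $\frac d{dt}\|x-X\|\le\|w\|$. Thus $\|x-X\|\le d$ on $I$. Integration by parts gives
\[
\int_Is^2\,dt=\int_I\ip v{\dot X}\,dt+\ip v{x-X}\Big|_{t=t_2}+\int_I\ip{u+\gamma w}{x-X}\,dt .
\]
Bounding each term, with $s\le S$, finishes the proof.
\end{proof}

\begin{thm}\label{thm:time}
Let $x$ solve \eqref{eq:SF} with coefficients \eqref{eq:FIRE}. Put $e_j=(15/16)^j\,\W(t_0)$, and suppose that
\begin{equation}\label{eq:small}
384\,M\Big(\ell(e_0)+\frac{\sqrt{2e_0}}\gamma\Big)\le\gamma .
\end{equation}
Then $\W(t)\le e_k$ for all $k\ge1$ and all $t\ge t_k$, where
\[
t_k=t_0+\frac{48}\gamma\ln^+\frac{N(t_0)}{\gamma\sqrt{2e_0}}+580\sum_{j=0}^{k-1}\Big(\frac{\ell(e_j)}{\sqrt{2e_j}}+\frac1\gamma\Big).
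\]
\end{thm}

\begin{proof}
We prove by induction on $k\ge1$ that $\W(t_k)\le e_k$ and $N(t_k)\le\gamma\sqrt{2e_k}$, as long as $t_k<T$. Consider the passage from $t_j$ to $t_{j+1}$, where $j\ge0$, and put
\[
S=\sqrt{2e_j},\qquad \sigma=\frac{\ell(e_j)}S+\frac1\gamma,\qquad I=[t_{j+1}-4\sigma,\ t_{j+1}].
\]
We have $s\le S$ after time $t_j$. By \eqref{eq:small}, Lemma \ref{lem:smooth} applies from $t_j$ with $\tau=24\sigma$. Its logarithmic term is included in $t_1$ if $j=0$, and it vanishes if $j\ge1$. Therefore
\[
G\le N\le\frac S{8\sigma}\quad\text{on }I .
\]
In particular $N(t_{j+1})\le\gamma S/8\le\gamma\sqrt{2e_{j+1}}$. Lemma \ref{lem:length}(ii) also gives $\delta\le S^2/8$ on $I$.

Suppose that $\W(t_{j+1})>e_{j+1}$. Then $s^2=2\W-2\delta>\frac{11}{16}S^2$ on $I$, and the energy lost on $I$ is less than $S^2/32$. In Lemma \ref{lem:kinetic} we thus have $\gamma d^2\le S^2\sigma/4$. Since $1/\gamma\le\sigma$, also $d\le S\sigma/2$. That lemma now yields
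\[
\frac{11}4S^2\sigma\le\int_Is^2\,dt\le\Big(1+\frac12+\frac14+\frac14\Big)S^2\sigma,
\]
a contradiction. This completes the induction, and the theorem follows because $\W$ is nonincreasing.
\end{proof}

Condition \eqref{eq:small} always holds for quadratics. For other objectives it holds from some time on, whatever the value of $\gamma$. This leads to our main result.

\begin{thm}\label{thm:rates}
Let $f$ be convex and $C^4$ with bounded level sets, or more generally let Assumptions \ref{as:f} and \ref{as:M} hold. Let $\gamma>0$ be arbitrary, and let $x$ solve \eqref{eq:SF} with coefficients \eqref{eq:FIRE}. Either $x$ reaches a minimizer in finite time, or the following hold as $t\to+\infty$.
\begin{itemize}
\item[\rm(i)] $f(x(t))-f^*=o(1/t^2)$, $\|\dot x(t)\|=o(1/t)$ and $\|\nabla f(x(t))\|=o(1/t^2)$.
\item[\rm(ii)] $x(t)$ converges to a minimizer of $f$.
\item[\rm(iii)] If $f$ has growth of order $q>2$, then $\W(t)=O(t^{-2q/(q-2)})$.
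\item[\rm(iv)] If $f$ has growth of order $2$ with constant $\mu$, then $\W(t)=O(e^{-c\min\{\gamma,\sqrt\mu\}t})$, where $c>0$ is a universal constant.
\end{itemize}
\end{thm}

\begin{proof}
Let $T=+\infty$. For a minimizer $z$ put $h_z=\frac12\|x-z\|^2$. By convexity,
\begin{equation}\label{eq:anchor}
\ddot h_z+\gamma\dot h_z=s^2-\Big(1+\frac{\gamma s}G\Big)\ip u{x-z}\le s^2-\delta .
\end{equation}

We first show that $\W_\infty:=\lim\W(t)$ is zero. Fix $\tau>0$, and apply Lemma \ref{lem:kinetic} to $I=[t,t+\tau]$ with $S=\sqrt{2e_0}$. As $t\to\infty$ we have $d\to0$, while $G$ stays bounded. Hence $\limsup_t\int_Is^2\le S\ell(e_0)$. Since $h_z$ and $\dot h_z$ are bounded, \eqref{eq:anchor} gives $\int_I\delta\le\int_Is^2+C$, with $C$ independent of $I$. Therefore $\tau\W_\infty\le\frac32S\ell(e_0)+C$ for every $\tau$, and $\W_\infty=0$.

The equation is autonomous. By Lemma \ref{lem:length}(i), we may move $t_0$ forward until \eqref{eq:small} holds, and until $e_0\le\bar e$ in cases (iii) and (iv). Theorem \ref{thm:time} then gives $\W\le e_k$ on $[t_k,t_{k+1}]$.

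Since $\ell(e_j)\to0$ and $e_j$ decreases geometrically, $t_{k+1}=o(e_k^{-1/2})$. Hence $\W(t)=o(1/t^2)$. Under growth of order $q>2$, Lemma \ref{lem:length}(iii) gives $t_{k+1}=O(e_k^{1/q-1/2})$, which proves (iii). For $q=2$ it gives $t_k\le O(1)+580k(2/\sqrt\mu+1/\gamma)$, which proves (iv).

For the gradient, let $\varepsilon>0$ satisfy $M\varepsilon\le\gamma$. If $t$ is large, then $s\le\varepsilon/t$ on $[t/2,\infty)$. Apply Lemma \ref{lem:smooth} from time $t/2$, with $S=\varepsilon/t$ and $\tau=t/100$. Its logarithmic term is $O(\ln t)$, because $N$ is bounded. So $G(t)\le300\varepsilon/t^2$ for all large $t$. This completes (i).

For (ii) we use the usual Opial argument \cite{Alvarez}. By (i), $s^2$ is integrable and $\dot h_z\to0$. By \eqref{eq:anchor}, the function $\dot h_z+\gamma h_z-\int_{t_0}^ts^2$ is nonincreasing, and it is bounded below. Thus $h_z$ converges for every minimizer $z$. Any cluster point of $x(t)$ is a minimizer, and choosing it as $z$ proves (ii).
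\end{proof}

\begin{remark}
Neither term in the sum of Theorem \ref{thm:time} can be omitted. First, $\dot\W=-\frac\gamma2\|w\|^2\ge-4\gamma\W$, so losing a fixed fraction of the energy takes time at least of order $1/\gamma$. Second, on $f(x)=\mu x^2/2$ a solution starting from rest keeps all its energy for a time $\pi/(2\sqrt\mu)$, and here $\ell(e)/\sqrt{2e}=1/\sqrt\mu$.
\end{remark}

A condition like \eqref{eq:small} is also needed. Far from the minimizers, the correction can sustain an oscillation across a valley, and the flow is then as slow as the heavy ball.

\begin{prop}\label{prop:counter}
There is a convex $C^\infty$ function on $\R^3$, with bounded level sets and bounded derivatives of orders two to four, that has the following property. For $\gamma=1$ and all large $\varrho$, some solution with coefficients \eqref{eq:FIRE} satisfies $\W(0)=\varrho+O(1)$, $\ell(\W(0))=O(\varrho)$, $N(0)=O(1)$, and
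\[
f(x(t))-f^*\ge\varrho/2-1\qquad\text{for }0\le t\le\varrho/6 .
\]
\end{prop}

The proof is in Appendix \ref{app:counter}. Without \eqref{eq:small}, Theorem \ref{thm:time} would give $\W\le\varrho/4$ after a time $O(\sqrt\varrho)$.

\subsection{Vanishing coefficient}

The same Lyapunov function shows that a large $\alpha$ does not slow \eqref{eq:AVNG} down.

\begin{thm}\label{thm:AVNG}
Let $x$ solve \eqref{eq:SF} with coefficients \eqref{eq:AVNG}, where $\alpha\ge39$, $t_0>0$, $x(t_0)=x_0$ and $\dot x(t_0)=0$. Put
\[
R=\sup\{\dist(x,\argmin f):f(x)\le f(x_0)\},\qquad K=648R+t_0^2\|\nabla f(x_0)\| .
\]
Then, for all $t\ge t_0$ with $MKt\le6(\alpha-3)$,
\[
f(x(t))-f^*\le\frac{216KR}{t^2},\qquad\|\nabla f(x(t))\|\le\frac{216K}{t^2},\qquad\|\dot x(t)\|\le\frac Kt .
\]
\end{thm}

\begin{proof}
Put
\[
S=\frac Kt,\qquad\bar N=\frac{108K}{t^2},\qquad B=\frac{\bar N^2}{2\gamma}+\frac32S\bar N .
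\]
Initially $2\W(t_0)\le2R\|\nabla f(x_0)\|<S(t_0)^2$. Consider an interval $[t_0,t_1]$ in the stated range on which $2\W\le S^2$. On this interval $s\le S$ and $\bar N\ge4\beta S+16MS^2/\gamma$.

The function $B$ is a multiple of $t^{-3}$, so
\[
\dot B=-\frac{3B}t=-\Big(\frac3{2(\alpha-3)}+\frac1{24}\Big)\bar N^2\ge-\frac{\bar N^2}{12}.
\]
Whenever $\E\ge B$, \eqref{eq:equiv} gives $N\ge\bar N$, and then $\dot\E\le\dot B$ by Lemma \ref{lem:Lyap}. Moreover $N(t_0)=\|\nabla f(x_0)\|\le\bar N(t_0)$, so $\E(t_0)\le B(t_0)$. Hence $\E\le B$ on $[t_0,t_1]$. By \eqref{eq:equiv} again,
\[
G\le N\le2\bar N,\qquad\delta\le RG\le\frac{216KR}{t^2}\le\frac{K^2}{3t^2}.
\]

By \eqref{eq:energy}, $\dot\W\le-\frac6t(\W-\delta)$. Thus $\frac d{dt}(t^6\W)\le2K^2t^3$, and
\[
t^6\W(t)\le t_0^6\W(t_0)+\tfrac12K^2(t^4-t_0^4)<\tfrac12K^2t^4 .
\]
So the inequality $2\W\le S^2$ is strict at $t_1$. By continuity it holds on the whole stated range, and so do the bounds derived from it.
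\end{proof}

\begin{remark}
No such bound holds without the normalized gradient. Fix $t\ge\sqrt{\alpha+1}\,t_0$ and put $\mu=(\alpha+1)/t^2$. Let $f(x)=\mu x^2/2$ and $x_0=R$, so that $K\le649R$. Along Nesterov's flow with damping parameter $\alpha$, started from rest, the speed at time $t'$ is at most $\mu Rt'/(\alpha+1)$. Hence $x(t)\ge R/2$ and $f(x(t))\ge(\alpha+1)R^2/(8t^2)$. This is the scalar form of the contrast observed numerically in \cite{Yin}.
\end{remark}

\section{Asymptotic analysis for several objectives}\label{sec:multi}

For $m\ge2$ the field $u$ is in general not a gradient, and the force $g$ in \eqref{eq:DI} differs from $u$. We show that near a regular Pareto point the identities \eqref{eq:ident} are restored after a finite time.

\begin{definition}
A point $x^*\in\mathcal P_w$ is \emph{regular} if the gradients $\nabla f_i(x^*)$ are affinely independent and $\nabla f_{\theta^*}(x^*)=0$ for some $\theta^*\in\Delta^m$ with positive entries.
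\end{definition}

For $m=1$ every minimizer is regular. For $m=2$, a point of $\mathcal P_w$ is regular unless it minimizes one of the two objectives.

\begin{lem}\label{lem:LaSalle}
Let the objectives be strongly convex, and let $x$ solve \eqref{eq:SF} on $[t_0,+\infty)$ with coefficients \eqref{eq:FIRE}. Then $\dot x(t)\to0$, and $x(t)$ converges to a Pareto optimal point.
\end{lem}

The proof is in Appendix \ref{app:LaSalle}.

\begin{thm}\label{thm:MOP}
Let each $f_i$ be $\mu$-strongly convex and $C^3$. Let $\gamma>0$, and let $x$ solve \eqref{eq:SF} on $[t_0,+\infty)$ with coefficients \eqref{eq:FIRE}. If the limit $x^*$ of $x(t)$ is regular, then
\[
\varphi(x(t))+\|x(t)-x^*\|^2+\|u(x(t))\|^2=O\big(e^{-\min\{\gamma,\sqrt\mu\}t/24}\big).
\]
\end{thm}

\begin{proof}
Let $\mathcal N(x)$ be the span of the differences $\nabla f_i(x)-\nabla f_m(x)$, and let $\Pi(x)$ be the orthogonal projector onto it. Let $\theta(x)$ be the affine coordinates of the point of least norm in the affine hull of the gradients. By regularity, $\Pi$ and $\theta$ are $C^2$ near $x^*$, and $\theta(x^*)=\theta^*$ has positive entries. Hence there is $\rho>0$ such that, near $x^*$,
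\[
u=\sum_i\theta_i\nabla f_i,\qquad\Pi u=0,\qquad u+\{\nu\in\mathcal N:\|\nu\|\le\rho\}\subset C(x)\subset u+\mathcal N .
\]

For large $t$, write $g=u+\nu$ with $\nu\in\mathcal N$, and put $\xi=\Pi v$. Since $g$ maximizes $\ip\cdot v$ over $C(x)$, we have $\ip\nu\xi\ge\rho\|\xi\|$. By \eqref{eq:DI},
\[
\dot\xi=\dot\Pi v-\nu-\gamma\xi,\qquad\|\dot\Pi v\|=O(s^2).
\]
By Lemma \ref{lem:LaSalle}, $s\to0$. So eventually $\frac d{dt}\|\xi\|^2\le-\rho\|\xi\|$, and $\xi$ vanishes from some finite time on. From then on,
\[
v\perp\mathcal N\qquad\text{and}\qquad\nu=\dot\Pi v=O(s^2).
\]
In particular $\dot v$ is continuous, and the zeros of $v$ are isolated.

Put $H=\sum_i\theta_i\nabla^2f_i$ and $Q=\ip{Hv}v\ge\mu s^2$. Since $\sum_i\dot\theta_i=0$, we have $\dot u-Hv\in\mathcal N$. Both $u$ and $v$ are orthogonal to $\mathcal N$, and therefore
\[
G\dot G=\ip u{Hv},\qquad\ip{\dot u}v=Q,\qquad\ip\nu u=\ip\nu v=0 .
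\]
Differentiating $s$, $b$ and $Q$ now gives \eqref{eq:ident} with $\beta=0$ and
\[
Z=\ip{\dot Hv}v-2\ip{Hv}\nu=O(s^3).
\]
Because $Q\ge\mu s^2$, we have $|Z|\le Ms^2\sqrt Q$ for some $M$. So Lemma \ref{lem:Lyap} applies.

The relation $v\perp\mathcal N$ also shows that the differences $f_i(x)-f_m(x)$ are constant in time. Hence $\delta:=f_i(x)-f_i(x^*)$ does not depend on $i$. Strong convexity of $f_{\theta^*}$ and of $f_{\theta(x)}$ gives
\begin{equation}\label{eq:sandwich}
\max\Big\{\varphi(x),\ \frac\mu2\|x-x^*\|^2\Big\}\le\delta\le\frac{G^2}{2\mu}.
\end{equation}

Choose $S=\sqrt{2\delta+s^2}$. This function is positive, it is nonincreasing by \eqref{eq:energy}, and it tends to zero. We have $P\ge\sqrt\mu\,S$, so $P\ge16MS^2/\gamma$ for large $t$. By Lemma \ref{lem:Lyap} and \eqref{eq:equiv},
\[
\dot\E\le-\frac{P^2}{12},\qquad\E\le\Big(\frac1{2\gamma}+\frac3{2\sqrt\mu}\Big)P^2\le\frac{2P^2}{\min\{\gamma,\sqrt\mu\}} .
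\]
Thus $\E=O(e^{-\min\{\gamma,\sqrt\mu\}t/24})$. The theorem follows from $G^2\le2\gamma\E$ and \eqref{eq:sandwich}.
\end{proof}

\begin{remark}
Apart from Lemma \ref{lem:LaSalle}, the proof is local. For $m=1$ it applies to any nonconvex $C^3$ energy, along any trajectory that converges with vanishing velocity to a nondegenerate local minimizer. Here $\mu$ can be any positive number below the least eigenvalue of the Hessian at that point. This is the typical situation in structural relaxation.
\end{remark}

\section{Conclusion}

The normalized gradient correction does not need vanishing damping in order to accelerate. With any constant coefficient, it gives the rate $o(1/t^2)$ on convex $C^4$ functions with bounded level sets, and it adapts to their growth. Increasing the coefficient does not cause overdamping, either for one objective or at regular Pareto points of strongly convex problems.

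Two questions remain open here. The first is the rate of \eqref{eq:FIRE} for several objectives that are merely convex. The second concerns discretization. The factor $\gamma\|\dot x\|/\|\nabla f\|$ can become large, so an explicit scheme with a fixed step need not inherit our rates, and we make no claim about iteration complexity.

\appendix

\section{Proof of Lemma \ref{lem:LaSalle}}\label{app:LaSalle}

We use an invariance argument of LaSalle type. By Theorem \ref{thm:exist} and \eqref{eq:DI}, the functions $x$, $v$ and $\dot v$ are bounded. By \eqref{eq:energy}, $w$ is square integrable, and each $f_i(x)+s^2/2$ has a limit $W_i$.

Let $\Omega$ be the set of limits in $C^1_{\rm loc}(\R)$ of the shifts $x(t_k+\cdot)$ with $t_k\to\infty$. By the Arzel\`a--Ascoli theorem, $\Omega$ is nonempty and compact, and it is invariant under shifts. Since $Gw=Gv+su$, every $y\in\Omega$ satisfies
\[
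f_i(y)+\tfrac12\|\dot y\|^2=W_i\quad(i=1,\dots,m),\qquad\|u(y)\|\,\dot y+\|\dot y\|\,u(y)=0 .
\]
By the first relation, all the functions $f_i\circ y$ have the same derivative, which must then equal $\ip{u(y)}{\dot y}$. By the second relation, this derivative is $-\|u(y)\|\|\dot y\|$.

Choose $y\in\Omega$ that minimizes $f_1(y(0))$. By shift invariance, $f_1\circ y$ is constant on $[0,\infty)$. On this half-line, $F(y)$ and $\|\dot y\|$ are therefore constant, and $\|u(y)\|\|\dot y\|=0$. Suppose that $\|\dot y\|>0$. Then $u(y(0))=0$, so $y(0)$ is the unique minimizer of some $f_\theta$. As $F(y)$ is constant, $y$ is constant too, a contradiction. Hence $y$ equals a fixed point $x^*$ on $[0,\infty)$, and $W_i=f_i(x^*)$.

Let $t_k$ be the times that define $y$. Integrating \eqref{eq:DI} gives $\int_{t_k}^{t_k+1}g\,dt\to0$. On these intervals $\dist(g,C(x^*))\to0$ uniformly, so $0\in C(x^*)$. Thus $x^*$ is the unique minimizer of some $f_\theta$, and in particular it is Pareto optimal. Finally,
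\[
f_\theta(x(t))-f_\theta(x^*)+\tfrac12s(t)^2\longrightarrow\sum_i\theta_iW_i-f_\theta(x^*)=0 .
\]
Strong convexity gives $x(t)\to x^*$ and $s(t)\to0$. \qed

\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}

We first choose a periodic transverse motion, and then construct a potential that produces it.

For $s>0$ and $p\ge0$, let $k(s,p)>1$ be the unique solution of
\[
(1-1/k)\sqrt{k^2+p}=s .
\]
The function $k$ is smooth, with $k(2,12)=2$, $\partial_sk(2,12)=\frac45$ and $\partial_pk<0$. Identify $\R^2$ with $\mathbb C$. For small parameters $h$ and $\varepsilon$, consider the closed curve
\[
Y(\sigma)=\sqrt{12}\,e^{i\sigma}\big(1+\varepsilon(1+i)\cos2\sigma\big)
\]
and the scalar equation
\begin{equation}\label{eq:V}
V'=h(\kappa-V),\qquad\kappa=k\Big(\sqrt{V^2+h^2|Y'|^2},\ |Y''+hY'|^2\Big).
\end{equation}
We can write $V(2\pi)-V(0)=h\,\Phi(V(0),h,\varepsilon)$, where $\Phi$ is smooth, $\Phi(2,0,0)=0$ and $\partial_1\Phi(2,0,0)=-2\pi/5$. By the implicit function theorem, \eqref{eq:V} has a $2\pi$-periodic solution close to $2$. It depends smoothly on $(\sigma,h,\varepsilon)$, and it is constant in $\sigma$ when $h=0$. For this solution put
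\[
U=-\frac{Y''+hY'}\kappa,\qquad\Gamma(h,\varepsilon)=-\int_0^{2\pi}\ip U{Y'}\,d\sigma .
\]

Clearly $\Gamma(h,0)>0$ for $h>0$. To find the sign of $\Gamma(0,\varepsilon)$, we expand
\[
|Y'|^2=12+24\varepsilon A_1+O(\varepsilon^2),\qquad|Y''|^2=12+24\varepsilon A_2+O(\varepsilon^2),
\]
where $A_1=\cos2\sigma-2\sin2\sigma$ and $A_2=5\cos2\sigma-4\sin2\sigma$. The constant part of $1/\kappa$ does not contribute to $\Gamma(0,\varepsilon)$. Hence
\[
\Gamma(0,\varepsilon)=288\,\varepsilon^2\,\partial_p(1/k)(2,12)\int_0^{2\pi}A_2A_1'\,d\sigma+O(\varepsilon^3).
\]
The integral equals $-12\pi$, so $\Gamma(0,\varepsilon)<0$ for small $\varepsilon\ne0$. By continuity there are arbitrarily small $h>0$ and $\varepsilon$ with $\Gamma(h,\varepsilon)=0$.

For such parameters put $\tilde U=U-Y/2$. In the coordinates $y=\rho Y(\sigma)$ define
\[
\Psi(y)=\frac{|y|^2}4+\zeta(\rho)\Big[\int_0^\sigma\ip{\tilde U}{Y'}\,d\sigma'+(\rho-1)\ip{\tilde U(\sigma)}{Y(\sigma)}\Big],
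\]
where $\zeta$ is a fixed smooth cutoff, supported in $(\frac12,\frac32)$ and equal to $1$ near $\rho=1$. The bracket is periodic in $\sigma$ because $\Gamma=0$. By construction $\nabla\Psi(Y(\sigma))=U(\sigma)$. As $(h,\varepsilon)\to0$, $\tilde U$ tends to zero with all its derivatives. We fix the parameters so small that $\Psi$ is strongly convex and $1\le V\le3$.

Let $\phi$ be a smooth even convex function with $\phi(x_1)=|x_1|$ for $|x_1|\ge1$. Set
\[
f(x_1,y)=\phi(x_1)+h^2\Psi(y/h^2),\qquad
x(t)=\Big(-\varrho+\int_0^tV(t'/h)\,dt',\ h^2Y(t/h)\Big).
\]
As long as $x_1\le-1$, we have $\nabla f(x)=(-1,U)$. By \eqref{eq:V} and the definition of $U$,
\[
\ddot x+\dot x+\kappa\nabla f(x)=0 .
\]
The definition of $k$ says exactly that $\kappa=1+\|\dot x\|/\|\nabla f(x)\|$. So $x$ solves \eqref{eq:SF} with $\beta=0$ and $\gamma=1$.

For $t\le\varrho/6$ we have $x_1\le-\varrho/2$, which gives the lower bound on $f-f^*$. The bounds on $\W(0)$ and $N(0)$ are immediate, and the bound on $\ell$ follows from \eqref{eq:MP}. \qed

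\makeatletter\def\@currentlabel{NG}\makeatother\label{eq:NG}

\end{document}
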